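\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\op}{\mathrm{o}_{p}}
\newcommand{\epol}{\pi^{\mathrm{e}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ADR}{\widehat{R}^{\mathrm{ADR}}_T}
\newcommand{\AIPW}{\widehat{R}^{\mathrm{AIPW}}_T}
\newcommand{\pto}{\xrightarrow{\mathrm{p}}}
\newcommand{\dto}{\xrightarrow{\mathrm{d}}}

\title{A Coupling Proof of Asymptotic Normality\\
for the Adaptive Doubly Robust Estimator\\
and a Counterexample Concerning Convergence Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{adaptive doubly robust} (ADR) estimator of Kato, Yasui, and McAlinn evaluates a policy from an adaptive experiment whose logging policy is unknown. This paper gives a one-page proof of its asymptotic normality that uses no martingale limit theorem. We \emph{couple} the experiment with an i.i.d.\ experiment, so that the classical central limit theorem suffices. We also show that the original theorem is false as printed, because rates that hold in probability at each period need not survive averaging over periods. Under the printed assumptions, we prove the normal limit after subtracting an explicit bias. The printed conclusion follows when the product of the nuisance errors is small on average, as the last line of the original proof takes for granted. A family of examples shows that this condition on the errors cannot be weakened.
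\end{abstract}

\section{Introduction}
In an \emph{adaptive experiment}, the probability of choosing each action, called the logging policy, is revised as observations arrive. \emph{Off-policy value estimation} (OPVE) uses the resulting dependent samples to estimate the mean outcome under another policy. If the logging policy is known, the augmented inverse probability weighting (AIPW) estimator is asymptotically normal under suitable conditions \citep{Laan2008,Kato2020,Hadad2021}. For an unknown logging policy, \citet{KYM} introduced the ADR estimator, which fits both the policy and the outcome regression on past observations. Their main result, Theorem~1, asserts that the ADR and AIPW estimators have the same normal limit.

The proofs of such results that we know for fully sequential experiments rest on a martingale central limit theorem (CLT). That theorem is harder than the classical CLT, and applying it here requires an analysis of the quadratic variation of the dependent scores. This paper removes both ingredients. It makes three contributions.

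{\bf (I) A proof by reduction to i.i.d.\ samples.}
We draw a second action from the limiting policy, using the random number that produced the real action. The oracle scores of the second actions are i.i.d., and the ADR scores approach them in mean square. One second-moment inequality then reduces the problem to the classical CLT. The limit theorem for the AIPW estimator, which the original proof cites, comes out as a special case.

{\bf (II) The correct form of the theorem.}
Under exactly the assumptions of \citet{KYM}, the ADR estimator has the asserted normal limit once an explicit bias $B_T$ is subtracted. Their conclusion follows whenever $B_T=\op(T^{-1/2})$, where $T$ is the sample size. Their proof also needs this relation, so our result covers every case in which that proof can be completed. This includes rates that hold almost surely or in root mean square.

{\bf (III) A counterexample concerning convergence rates.}
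The qualification in (II) is unavoidable. We give an example that satisfies all the printed assumptions and in which $\sqrt{T}$ times the estimation error diverges. Thus we do not prove the literal statement, and no proof of it exists.

{\bf Organization of this paper.}
Section~\ref{sec:prb} fixes the model, and Section~\ref{sec:prelim} reviews earlier work. Section~\ref{sec:main} states the main theorem, Section~\ref{sec:coupling} explains the method, and Section~\ref{sec:counter} presents the counterexample. The proofs are in Appendices~\ref{app:main} and~\ref{app:counter}.

\section{Problem setting}
\label{sec:prb}
We work in the model of \citet{KYM} and keep their numbering of Assumptions~\ref{a:overlap}--\ref{a:g}. At period $t=1,2,\dots$, a covariate $X_t\in\mathcal{X}$ arrives, an action $A_t\in\mathcal{A}=\{1,\dots,K\}$ is chosen, and the outcome $Y_t=Y_t(A_t)$ is observed. The vectors $(X_t,Y_t(1),\dots,Y_t(K))$ are i.i.d. Given the history $\Omega_{t-1}=\{(X_s,A_s,Y_s)\}_{s<t}$, the data-generating process (DGP) is
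\begin{align}
\label{eq:dgp}
(X_t,A_t,Y_t)\sim p(x)\,\pi_t(a|x,\Omega_{t-1})\,p(y_a|x).
\end{align}
Here $p(x)$ is the density of $X_t$, $p(y_a|x)$ is the conditional density of $Y_t(a)$, and the \emph{logging policy} $\pi_t(\cdot|x,\Omega_{t-1})$ is a probability vector with positive entries. All functions are measurable.

\subsection{OPVE}
For a given evaluation function $\epol:\mathcal{A}\times\mathcal{X}\to\mathbb{R}$, the target is
\[
R(\epol)=\E\left[\sum_{a=1}^K\epol(a|X_t)Y_t(a)\right].
\]
The constants in all assumptions are uniform in the period, action, covariate, and history.

\begin{assumption}\label{a:overlap}
$|\epol(a|x)/\pi_t(a|x,\Omega_{t-1})|\le C_\pi$.
\end{assumption}
\begin{assumption}\label{a:limit}
There is a nonrandom $\tilde\pi:\mathcal{A}\times\mathcal{X}\to(0,1)$ with $\pi_t(a|x,\Omega_{t-1})\pto\tilde\pi(a|x)$ at each $(a,x)$.
\end{assumption}
\begin{assumption}\label{a:y}
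$|Y_t(a)|\le C_Y$.
\end{assumption}

\subsection{Notations}
Write $f^*(a,x)$ and $v^*(a,x)$ for the conditional mean and variance of $Y_t(a)$ given $X_t=x$. For a function $h$ of $x$, put $\|h\|_2=(\int h(x)^2p(x)\,dx)^{1/2}$. This norm is random if $h$ depends on the history, and all norms that appear are understood to be finite. We write $u\wedge v=\min\{u,v\}$.

\begin{remark}[Conventions]
\citet{KYM} denote the policy that generates $A_t$ by both $\pi_t$ and $\pi_{t-1}$; we always use $\pi_t$. Their formula for the $L^2$-norm omits the square root, which we restore. Neither the limit \eqref{eq:centered} nor the counterexample below depends on this choice.
\end{remark}

\section{Preliminaries of OPVE}
\label{sec:prelim}

\subsection{Existing estimators}
Let $\hat f_{t-1}$ and $\hat g_{t-1}$ be estimators of $f^*$ and $\pi_t$ computed from $\Omega_{t-1}$. The ADR estimator is $\ADR(\epol)=T^{-1}\sum_{t=1}^T\phi_t$, where
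\[
\phi_t=\frac{\epol(A_t|X_t)}{\hat g_{t-1}(A_t|X_t)}\big(Y_t-\hat f_{t-1}(A_t,X_t)\big)+\sum_{a=1}^K\epol(a|X_t)\hat f_{t-1}(a,X_t).
\]
The choice $\hat g_{t-1}=\pi_t$ gives the AIPW estimator $\AIPW(\epol)$. The score goes back to \citet{Robins1994}.

\subsection{Asymptotic efficiency}
The limiting variance will be
\[
\Psi(\epol,\tilde\pi)=\E\left[\sum_{a=1}^K\frac{\epol(a|X_t)^2\,v^*(a,X_t)}{\tilde\pi(a|X_t)}\right]+\mathrm{Var}\left(\sum_{a=1}^K\epol(a|X_t)f^*(a,X_t)\right).
\]
This is the semiparametric efficiency bound of an i.i.d.\ experiment run with $\tilde\pi$ \citep{Hahn1998}. Our proof constructs that experiment alongside the adaptive one.

\subsection{Related work}
\citet{KYM} compare the ADR estimator with an oracle AIPW estimator on the same dependent samples. They bound the difference through separate variance and covariance calculations. For the limit of the oracle they cite \citet{Kato2020}, who use a martingale CLT.

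The shortest existing route that we know is the one for online one-step estimators \citep{Laan2014,Luedtke2016}. One centers each score at its conditional mean, applies a martingale CLT after controlling the conditional variances, and bounds an averaged second-order remainder. Martingale CLTs are also the basis of the more recent results of \citet{Cook2023}, \citet{Saco2026}, and \citet{Leiner2026}. We retain from this literature the conditional centering and the condition on the averaged remainder. The product form of the bias is standard for doubly robust scores \citep[see, e.g.,][]{DML}.

The closest precedent for our coupling is \citet{LiOwen2023}, who extend the two-stage design of \citet{Hahn2011}. They represent assignments by uniform random variables and show that their estimator is equivalent to an oracle in the limiting non-adaptive experiment. They treat a pooled estimator with a fixed number of batches, folds built into the design, and propensities that converge at rate $\mathrm{O}_p(T^{-1/4})$. The idea of this comparison is therefore not ours. Our observation is that, for nuisance estimators fitted on the past, it works period by period with no rate for the policy, and it replaces the martingale CLT altogether.

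\citet{Bibaut2020} show that rates in probability do not pass to Ces\`aro means, and they point out the relevance of this to online doubly robust estimators. Our counterexample places their rare-Bernoulli construction, for which they partly credit I.~Pinelis, inside the ADR estimator.

\section{The ADR estimator}
\label{sec:main}
The remaining assumptions of \citet{KYM} concern the nuisance estimators.

\begin{assumption}\label{a:rate}
There are $p,q>0$ with $p+q=1/2$ such that, for each $a$,
\[
\|\hat g_{t-1}(a|\cdot)-\pi_t(a|\cdot,\Omega_{t-1})\|_2=\op(t^{-p}),\qquad
\|\hat f_{t-1}(a,\cdot)-f^*(a,\cdot)\|_2=\op(t^{-q}).
\]
\end{assumption}
\begin{assumption}\label{a:f}
$|\hat f_{t-1}(a,x)|\le C_f$.
\end{assumption}
\begin{assumption}\label{a:g}
$|\epol(a|x)/\hat g_{t-1}(a|x)|\le C_g$.
\end{assumption}

They also require the last ratio to be nonzero. We do not need this, and it holds in our counterexample. Their Theorem~1 asserts that Assumptions~\ref{a:overlap}--\ref{a:g} imply
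\begin{align}
\label{eq:claim}
\sqrt{T}\left(\ADR(\epol)-R(\epol)\right)\dto\mathcal{N}\big(0,\Psi(\epol,\tilde\pi)\big).
\end{align}

Define the product error $r_t$, the conditional bias $b_t$, and its average $B_T=T^{-1}\sum_{t=1}^Tb_t$ by
\begin{align*}
r_t&=\sum_{a=1}^K\|\hat g_{t-1}(a|\cdot)-\pi_t(a|\cdot,\Omega_{t-1})\|_2\,\|\hat f_{t-1}(a,\cdot)-f^*(a,\cdot)\|_2,\\
b_t&=\sum_{a=1}^K\int\frac{\epol(a|x)}{\hat g_{t-1}(a|x)}\big(\hat g_{t-1}(a|x)-\pi_t(a|x,\Omega_{t-1})\big)\big(\hat f_{t-1}(a,x)-f^*(a,x)\big)p(x)\,dx.
\end{align*}
Assumption~\ref{a:rate} gives $r_t=\op(t^{-1/2})$. The original proof bounds $B_T$ by a multiple of $T^{-1}\sum_{t\le T}\op(t^{-1/2})$ and stops there, treating this as $\op(T^{-1/2})$. It thus uses the rates in the following form.

\medskip
\noindent\textbf{Condition (A)} (Averaged rate)\textbf{.}\quad $T^{-1}\sum_{t=1}^Tr_t=\op(T^{-1/2})$.

\begin{theorem}[Asymptotic distribution of the ADR estimator]
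\label{thm:main}
Under Assumptions~\ref{a:overlap}--\ref{a:g},
\begin{align}
\label{eq:centered}
\sqrt{T}\left(\ADR(\epol)-R(\epol)-B_T\right)\dto\mathcal{N}\big(0,\Psi(\epol,\tilde\pi)\big),
\end{align}
and $|B_T|\le C_gT^{-1}\sum_{t=1}^Tr_t$. Hence \eqref{eq:claim} holds whenever $B_T=\op(T^{-1/2})$, and in particular under Condition~(A). All of this remains true if the two norms in Assumption~\ref{a:rate} are only required to be $\op(1)$.
\end{theorem}

Appendix~\ref{app:main} contains the whole proof.

\begin{remark}[When Condition (A) holds]
Suppose that the rates in Assumption~\ref{a:rate} hold almost surely, or in root mean square. In the first case $r_t=\mathrm{o}(t^{-1/2})$ almost surely, and in the second $\E[r_t]=\mathrm{o}(t^{-1/2})$ by the Cauchy--Schwarz inequality. Since $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ and finitely many initial terms are negligible, Condition~(A) holds in both cases \citep[cf.][Propositions~2 and~3]{Bibaut2020}.
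\end{remark}

\paragraph{The AIPW estimator.}
Take $\hat g_{t-1}=\pi_t$, so that $B_T=0$. If $\hat f_{t-1}$ is bounded and pointwise consistent, then $\E\|\hat f_{t-1}(a,\cdot)-f^*(a,\cdot)\|_2^2\to0$ by bounded convergence. Theorem~\ref{thm:main} therefore contains the AIPW limit theorem that \citet{KYM} quote as their Proposition~1.

\paragraph{Conditions that are not needed.}
We use no Donsker condition and no rate for the convergence of $\pi_t$ to $\tilde\pi$. As in the original statement, only the ratios $\epol/\pi_t$ and $\epol/\hat g_{t-1}$ are bounded. The probabilities themselves may be arbitrarily small.

\section{Coupling: from dependent to i.i.d.\ samples}
\label{sec:coupling}
The dependence in \eqref{eq:dgp} enters only through the choice of action. Suppose that $A_t$ is chosen by cutting $[0,1]$ into intervals of lengths $\pi_t(a|X_t,\Omega_{t-1})$ and finding the one that contains a uniform variable $U_t$. Cutting according to $\tilde\pi(a|X_t)$ instead, with the same $U_t$, gives an action $\tilde A_t$ that ignores the past. Let $\tilde\phi_t$ be the score of this action, computed with $\tilde\pi$ and $f^*$, and let $\Delta_t=\phi_t-\tilde\phi_t$. Then
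\begin{align}
\label{eq:decomp}
\sqrt{T}\left(\ADR(\epol)-R(\epol)-B_T\right)
=\frac{1}{\sqrt T}\sum_{t=1}^T\big(\tilde\phi_t-R(\epol)\big)+\frac{1}{\sqrt T}\sum_{t=1}^T(\Delta_t-b_t).
\end{align}
The first sum has i.i.d.\ terms. The second has orthogonal terms, and they are small because the two actions rarely differ and the nuisance estimators are consistent.

The original proof already uses orthogonality to remove the error of the nuisance estimators. With the coupling, the same step also removes the adaptivity of the experiment. No CLT for dependent variables is left to prove or to cite, and the only variance we compute is that of a single i.i.d.\ score. The method does rely on the nonrandom limit in Assumption~\ref{a:limit}, so it does not replace martingale methods for policies that fail to converge.

\section{Counterexample concerning convergence rates}
\label{sec:counter}
Let $K=2$ and $\epol=\pi_t=\tilde\pi=1/2$. Let $X_t$ be uniform on $[0,1]$ and let $Y_t(1),Y_t(2)$ be uniform on $[-1,1]$, all independent. Then $f^*=0$, $R(\epol)=0$, and $\Psi(\epol,\tilde\pi)=1/3$. Take any functions $\varepsilon_t\in[0,1/4]$ and $\eta_t\in[0,1]$ of $\Omega_{t-1}$ that tend to zero in probability, and set
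\[
\hat g_{t-1}(1|x)=\tfrac12-\varepsilon_t,\quad \hat g_{t-1}(2|x)=\tfrac12+\varepsilon_t,\quad
\hat f_{t-1}(1,x)=-\eta_t,\quad \hat f_{t-1}(2,x)=0.
\]
Thus $\varepsilon_t$ and $\eta_t$ are the sizes of the two nuisance errors.

\begin{theorem}[Necessity of the averaged rate]
\label{thm:counter}
In this experiment, the following hold.
\begin{description}
\item[(i)] The conclusion \eqref{eq:claim} holds if and only if Condition~(A) holds.
\item[(ii)] Fix $\gamma\in(0,1/2)$. Let $I_1=0$ and $I_t=\mathbf{1}[X_{t-1}\le t^{-\gamma}]$ for $t\ge2$, and take $\varepsilon_t=I_t/4$ and $\eta_t=I_t$. Then Assumptions~\ref{a:overlap}--\ref{a:g} hold, but
\[
T^{\gamma}\left(\ADR(\epol)-R(\epol)\right)\pto\frac{1}{2(1-\gamma)}.
\]
In particular, the left side of \eqref{eq:claim} tends to $+\infty$ in probability.
\end{description}
\end{theorem}

The proof is in Appendix~\ref{app:counter}. In (ii), the nuisance estimators are exactly right with probability tending to one, so they satisfy every rate in probability. They are nevertheless wrong in about $T^{1-\gamma}$ periods, which is much more than $\sqrt T$. Part~(i) shows that, already in this experiment, no weaker condition on the sizes of consistent errors can replace Condition~(A).

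\section{Conclusion}
When the logging policy converges, the ADR estimator equals an i.i.d.\ average plus an explicit bias, up to $\op(T^{-1/2})$. Its asymptotic normality therefore follows from the classical CLT. The bias is negligible if the product of the nuisance errors is $\op(T^{-1/2})$ on average over the experiment. Rates in probability at individual periods do not ensure this, so applications should verify the averaged rate, for example through mean squared error bounds.

\appendix

\section{Mathematical preliminaries}
Besides Slutsky's lemma and elementary inequalities, we use two textbook facts \citep[Chapter~2]{Vaart}.

\begin{proposition}[Bounded convergence]
If $|Z_t|\le C$ for a constant $C$ and $Z_t\pto0$, then $\E|Z_t|\to0$.
\end{proposition}

\begin{proposition}[Classical CLT]
\label{prp:clt}
If $Z_1,Z_2,\dots$ are i.i.d.\ with mean $\mu$ and variance $\sigma^2\in[0,\infty)$, then $T^{-1/2}\sum_{t=1}^T(Z_t-\mu)\dto\mathcal{N}(0,\sigma^2)$.
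\end{proposition}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Within period $t$ we omit the arguments $X_t$ and $\Omega_{t-1}$, and we write $\hat f(a)=\hat f_{t-1}(a,X_t)$ and $\hat g(a)=\hat g_{t-1}(a|X_t)$. Letting $t\to\infty$ in Assumptions~\ref{a:overlap} and~\ref{a:limit} shows that $\tilde\pi(\cdot|x)$ is a probability vector and that $|\epol|\le C_\pi\tilde\pi\le C_\pi$.

\paragraph{Step 1: Coupling.}
The theorem concerns only the law of the observations, so we may choose how to generate them. Let $W_t=(X_t,Y_t(1),\dots,Y_t(K),U_t)$ be i.i.d., with $U_t$ uniform on $[0,1]$ and independent of the other coordinates. Put $\F_t=\sigma(W_1,\dots,W_t)$ and
\[
A_t=\min\Big\{a:U_t\le\sum_{j\le a}\pi_t(j)\Big\},\qquad
\tilde A_t=\min\Big\{a:U_t\le\sum_{j\le a}\tilde\pi(j)\Big\}.
\]
The observations $(X_t,A_t,Y_t(A_t))$, defined recursively in this way, follow the DGP \eqref{eq:dgp}. The score
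\[
\tilde\phi_t=\frac{\epol(\tilde A_t)}{\tilde\pi(\tilde A_t)}\big(Y_t(\tilde A_t)-f^*(\tilde A_t)\big)+\sum_a\epol(a)f^*(a)
\]
is a fixed function of $W_t$. Given $X_t$, its first term has mean $0$ and variance $\sum_a\epol(a)^2v^*(a)/\tilde\pi(a)$, and its second term is constant. Hence the $\tilde\phi_t$ are i.i.d.\ with mean $R(\epol)$ and variance $\Psi(\epol,\tilde\pi)$.

\paragraph{Step 2: The difference $\Delta_t=\phi_t-\tilde\phi_t$ vanishes in mean square.}
First,
\[
\delta_t:=\sum_a\Big(|\pi_t(a)-\tilde\pi(a)|+|\hat g(a)-\pi_t(a)|+|\hat f(a)-f^*(a)|\Big)\pto0.
\]
Indeed, each difference has the form $h_t(X_t)$, with $h_t$ determined by $\Omega_{t-1}$ and so independent of $X_t$. Therefore
\[
\E\big[1\wedge|h_t(X_t)|\big]=\int\E\big[1\wedge|h_t(x)|\big]p(x)\,dx\le\E\big[1\wedge\|h_t\|_2\big].
\]
By bounded convergence, the integral tends to $0$ for the first difference (Assumption~\ref{a:limit}), and the right side tends to $0$ for the other two, whose norms are $\op(1)$.

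The two actions differ only if $U_t$ falls between corresponding partial sums of $\pi_t$ and $\tilde\pi$. Each of these $K$ gaps has length at most $\delta_t$, so $\mathbb{P}(A_t\ne\tilde A_t)\le\E[1\wedge K\delta_t]\to0$. If instead $A_t=\tilde A_t=a$, then
\[
\Delta_t=\frac{\epol(a)}{\hat g(a)}\left\{\frac{\tilde\pi(a)-\hat g(a)}{\tilde\pi(a)}\big(Y_t(a)-f^*(a)\big)+f^*(a)-\hat f(a)\right\}+\sum_j\epol(j)\big(\hat f(j)-f^*(j)\big),
\]
so $|\Delta_t|$ is at most a constant times $\delta_t/\min_j\tilde\pi(j|X_t)$. The denominator is positive and its law does not depend on $t$. Thus $\Delta_t\pto0$. Both scores are uniformly bounded, by Assumptions~\ref{a:y}, \ref{a:f}, \ref{a:g} and $|\epol|\le C_\pi\tilde\pi$, so $\E[\Delta_t^2]\to0$.

\paragraph{Step 3: Summation.}
Averaging over $U_t$ and the potential outcomes gives
\begin{align*}
\E[\Delta_t\,|\,X_t,\F_{t-1}]
&=\sum_a\epol(a)\left\{\frac{\pi_t(a)}{\hat g(a)}\big(f^*(a)-\hat f(a)\big)+\hat f(a)-f^*(a)\right\}\\
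&=\sum_a\frac{\epol(a)}{\hat g(a)}\big(\hat g(a)-\pi_t(a)\big)\big(\hat f(a)-f^*(a)\big).
\end{align*}
Hence $\E[\Delta_t|\F_{t-1}]=b_t$. Since $\Delta_t$ is $\F_t$-measurable, the variables $\Delta_t-b_t$ are orthogonal, and
\[
\E\left[\Big(\frac1{\sqrt T}\sum_{t=1}^T(\Delta_t-b_t)\Big)^2\right]
=\frac1T\sum_{t=1}^T\E\big[(\Delta_t-b_t)^2\big]\le\frac1T\sum_{t=1}^T\E[\Delta_t^2]\to0.
\]
So the last term of \eqref{eq:decomp} is $\op(1)$, and Proposition~\ref{prp:clt} applied to $\tilde\phi_t$ gives \eqref{eq:centered}. Finally, $|b_t|\le C_gr_t$ by the Cauchy--Schwarz inequality, and \eqref{eq:claim} follows from Slutsky's lemma when $\sqrt TB_T\pto0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:counter}}
\label{app:counter}

\begin{proof}
Assumptions~\ref{a:overlap}--\ref{a:y}, \ref{a:f}, and~\ref{a:g} hold with $C_\pi=C_Y=C_f=1$ and $C_g=2$, and the nuisance errors are $\op(1)$. So Theorem~\ref{thm:main} applies. From the definitions,
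\[
r_t=\varepsilon_t\eta_t,\qquad b_t=\frac{\varepsilon_t\eta_t}{1-2\varepsilon_t}\ge r_t\ge0.
\]

\paragraph{Proof of (i).}
Condition~(A) implies \eqref{eq:claim} by Theorem~\ref{thm:main}. Conversely, assume \eqref{eq:claim}. Let $Z_T$ and $Z_T'$ be the left sides of \eqref{eq:centered} and \eqref{eq:claim}, so that $Z'_T-Z_T=\sqrt TB_T\ge0$. They have the same limit law. Hence the nonnegative variable $D_T=\arctan Z_T'-\arctan Z_T$ has mean tending to $0$, and $D_T\pto0$. When $|Z_T|,|Z'_T|\le M$, we have $Z_T'-Z_T\le(1+M^2)D_T$. Both sequences are tight, so $\sqrt TB_T\pto0$. Since $0\le r_t\le b_t$, Condition~(A) follows.

\paragraph{Proof of (ii).}
For $t\ge2$, both nuisance errors are zero with probability $1-t^{-\gamma}\to1$. Hence Assumption~\ref{a:rate} holds for every choice of $p$ and $q$. The $I_t$ are independent, so $S_T=\sum_{t\le T}I_t$ satisfies
\[
\mathrm{Var}(S_T)\le\E[S_T]\sim\frac{T^{1-\gamma}}{1-\gamma}.
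\]
As $b_t=I_t/2$, Chebyshev's inequality gives $T^\gamma B_T=S_T/(2T^{1-\gamma})\pto1/(2(1-\gamma))$. By \eqref{eq:centered} and $\gamma<1/2$, we also have $T^\gamma\big(\ADR(\epol)-R(\epol)-B_T\big)\pto0$. Adding the two limits completes the proof.
\end{proof}

\end{document}
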